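# ON THE IMPLEMENTATION OF CONCEPTUAL ALGORITHMS WITHOUT COST EVALUATIONS OR ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

An algorithm that calls infinite subprocedures must be truncated before it can be run, and truncation may destroy its convergence. The usual safeguard is to watch a cost function. We shall show that, under a continuity assumption, this safeguard can be replaced by a single rule which looks only at distances between iterates and discards a small fraction of them. We use the setting of Polak [1].

**1.1. Abstract Problem:** Let $T$ be a closed subset of a Banach space. Find points of a nonempty *solution set* $S\subset T$. □

Only the metric of $T$ will be used. In examples we may therefore take for $T$ any compact metric space.

**1.2. Definition:** An algorithm is *convergent* if all accumulation points of all the sequences it can produce lie in $S$. A *conceptual algorithm* is a map $A:T\to2^T$ with nonempty values. It produces the *trajectories* $u_0,u_1,\dots$, with $u_{s+1}\in A(u_s)$. □

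In [1] the iteration stops on reaching $S$. We assume no test for membership in $S$, so our trajectories are infinite. The two notions of convergence agree when $A(z)=\{z\}$ on $S$, as in both examples of [1].

Let $N=\{0,1,2,\dots\}$, and let $\tilde A(j,z)\subset T$ be the nonempty set of points that may result when the step from $z$ is computed at precision $j\in N$. A *truncation function* is any $t:N\to N$ with $t(i)\to\infty$.

**1.3. Algorithm Model:**

0. Choose $w_0\in T$ and set $i=0$.
1. Compute a $w_{i+1}\in\tilde A(t(i),w_i)$.
2. Increase $i$ by one and go to 1. □

We call $\{w_i\}$ a *run*. The result to be improved is the following.

**1.4. Theorem** ([1], Theorems 4.3 and 4.7)**:** Let $c:T\to R$ be continuous or bounded below. Suppose that for each $z\in T\setminus S$ there are $\varepsilon>0$, $\delta>0$ and $j_0$ such that

$$c(y)-c(z')\le-\delta\quad\text{whenever } z'\in T,\ \|z'-z\|\le\varepsilon,\ j\ge j_0,\ y\in\tilde A(j,z').\tag{1.5}$$

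Then (1.3) becomes convergent if it is modified to evaluate $c$ and to repeat, at higher precision, every step that fails to decrease $c$. Without this modification, the accumulation points of a run lie in $S$ provided that $c$ decreases at every step of the run. □

Theorem 3.3 of [1] is the counterpart for adaptive precision, and it also requires evaluations of $c$.

Our main result, Theorem (3.4), concerns an implementation that uses no cost values, no optimality test and no error bounds. Given $\eta\in(0,1)$, it performs (1.3) and discards at most $\eta n$ of the first $n$ iterates, for every $n$. *It is convergent whenever $A$ is convergent and $\tilde A$ is consistent with $A$.* Consistency holds, for instance, if $A$ is upper semicontinuous with compact values and the errors tend to zero uniformly on compact sets, however slowly. No cost function enters this statement, and $T$ need not be compact. Without consistency, the same implementation converges under the hypotheses of (1.4). There the decrease of $c$ at every step can be relaxed to increases that tend to zero, if $c$ is continuous or bounded along the run.

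We also determine how far these results can be pushed.

- For compact $T$, closed $S$ and $A$ with closed graph, we give a necessary and sufficient condition for the implementation to converge for all parameters and all consistent approximations. It is weaker than convergence of $A$.
- Under a descent estimate of order $p$ in dimension $d$, an error $e$ allows a distance to $S$ of order $e^{1/(p+d)}$, up to logarithms. No deterministic method that sees only $\tilde A$ has a better worst-case exponent.
- For deterministic methods, the discarded fraction cannot be made to vanish, consistency cannot be replaced by pointwise convergence, and it is not enough that trajectories stay near $S$ for arbitrarily long stretches.

General convergence conditions based on a descent function were given by Zangwill [2] and developed in [3], [4]. The implementation schemes of [5], [6] and, recently, [7] accept points by evaluating a cost or an optimality measure, for the problem or for an approximation to it. When nothing is evaluated, the theory of Benaïm, Hofbauer and Sorin [8] places the accumulation points of a bounded run in a chain transitive set. This set may be much larger than $S$. It is contained in $S$ if, for example, there is a continuous strict Lyapunov function whose set of values on $S$ has empty interior.

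The closest results are those of Benaïm and Schreiber [9], Faure and Roth [10], and Bolte, Pauwels and Ríos-Zertuche [11]. Under compactness assumptions, they show that a perturbed trajectory spends most of its time near the recurrent, or critical, points. They do not say which iterates these are. An implementation has to decide this in finite time, and we know of no earlier rule that does so from the iterates alone.

Several of our tools are borrowed. The count in Lemma (2.4) is the discrete form of F. Riesz's rising sun lemma, familiar from proofs of the ergodic theorem. The link between recurrence and dimension goes back to Boshernitzan [12]. For an exactly known map of the Cantor set, Day [13] constructed an effectively closed set of recurrent points and showed that almost periodic points are harder to find. His results are logical analogues of Theorems (3.4) and (5.4).

## 2. A SELECTION RULE

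In this section $w_0,w_1,\dots$ is an arbitrary sequence in $T$. We fix $\eta\in(0,1)$ and a *horizon* $h:N\to N$ with $1\le h(i)\le i+1$ and $h(i)\to\infty$. The growth of $h$ may be as slow as we wish.

For $k\ge1$, call $w_s$ a *$k$-center* if its distance from every earlier $k$-center is at least $2^{-k}$. Thus $w_0$ is a $k$-center, and every $w_i$ is at distance less than $2^{-k}$ from a $k$-center of index at most $i$. If there is a $q$-th $k$-center, let $B_{kq}$ be the open ball in $T$ of radius $2^{1-k}$ about it.

Let $\ell(q)$ be the number of binary digits of $q\ge1$, and set

$$\theta_{kq}=\frac{\eta}{2\,k(k+1)\,q\,\ell(q)(\ell(q)+1)}.\tag{2.1}$$

The sum of $1/q$ over the integers with a given number of digits is at most 1, and $\sum_{k\ge1}1/(k(k+1))=1$. Hence $\sum_{k,q}\theta_{kq}\le\eta/2$.

**2.2. Selection Subprocedure:** *Discard* the index $i$ if there are a ball $B_{kq}$ containing $w_i$, whose center has index at most $i$, and an integer $m$, $1\le m\le h(i)$, such that

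$$\#\{s\mid i\le s<i+m,\ w_s\in B_{kq}\}<\theta_{kq}\,m.\tag{2.3}$$

Otherwise *retain* $i$. □

*Comment:* This is a finite process. The left side of (2.3) is at least 1, so only pairs with $\theta_{kq}>1/h(i)$ need be examined, and there are at most $\eta h(i)/2$ of them. The decision uses only distances among $w_0,\dots,w_{i+h(i)-1}$.

**2.4. Lemma:** For every $n\ge1$, at most $\eta n$ of the indices $0,\dots,n-1$ are discarded.

*Proof:* Fix $(k,q)$, and let $I$ be the set of $i<n$ discarded on account of $B_{kq}$. Suppose that $I$ is nonempty. Let $i_1=\min I$, and let $m_1$ be a corresponding integer in (2.3). Let $i_2$ be the least element of $I$ with $i_2\ge i_1+m_1$, choose $m_2$ likewise, and continue until $I$ is exhausted.

The intervals $[i_r,i_r+m_r)$ are disjoint and cover $I$. They lie in $[0,2n)$, because $m_r\le i_r+1$. Since $w_i\in B_{kq}$ for every $i\in I$, (2.3) gives

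$$\#I\le\theta_{kq}\sum_r m_r\le2n\theta_{kq}.$$

Summing over $(k,q)$ completes the proof. □

**2.5. Lemma:** Let $z$ be an accumulation point of $\{w_i\}$ and let $U$ be a neighborhood of $z$. Then there are a neighborhood $V\subset U$ of $z$, a $\theta>0$ and an $i_0$ such that every retained $i\ge i_0$ with $w_i\in V$ satisfies

$$\#\{s\mid i\le s<i+m,\ w_s\in U\}\ge\theta m,\qquad m=1,\dots,h(i).\tag{2.6}$$

*Proof:* Choose $k$ so that $U$ contains the open ball of radius $2^{2-k}$ about $z$. Choose $i_0$ with $\|w_{i_0}-z\|<2^{-k}$. Some $k$-center of index at most $i_0$, say the $q$-th, is at distance less than $2^{-k}$ from $w_{i_0}$. Then $z\in B_{kq}\subset U$. Take $V=B_{kq}$ and $\theta=\theta_{kq}$, and apply (2.2). □

## 3. OPEN LOOP IMPLEMENTATION WITH SELECTION

We now combine the rule (2.2) with the iteration (1.3).

**3.1. Algorithm Model:** ($\tilde A:N\times T\to2^T$, truncation function $t$, horizon $h$, $\eta\in(0,1)$.)

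0. Choose $w_0\in T$ and set $i=0$, $n=0$.
1. Continue the run (1.3), if necessary, as far as $w_{i+h(i)-1}$.
2. If (2.2) retains $i$, set $z_n=w_i$ and increase $n$ by one.
3. Increase $i$ by one and go to 1. □

*Comment:* The sequence produced is $\{z_n\}$. By Lemma (2.4) it is infinite, and $z_n=w_i$ with $i\le n/(1-\eta)$. If $h(i)=o(i)$, then $n$ outputs require at most $(1+o(1))n/(1-\eta)$ calls of $\tilde A$. The outputs have an accumulation point whenever the run visits some compact set with upper density greater than $\eta$, and in particular whenever $T$ is compact.

**3.2. Definition:** $\tilde A$ is *consistent* with $A$ if, whenever $x_n\to x$ in $T$, $j_n\to\infty$ and $y_n\in\tilde A(j_n,x_n)$, the sequence $\{y_n\}$ has an accumulation point in $A(x)$. □

This holds if $A$ is upper semicontinuous with compact values and

$$\sup\{\operatorname{dist}(y,A(z))\mid y\in\tilde A(j,z)\}\to0\qquad(j\to\infty)$$

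uniformly for $z$ in compact sets. Such maps $A$ include all continuous single-valued maps, and all maps with closed graph when $T$ is compact.

**3.3. Definition:** A point $z$ is *frequently recurrent* if there is a trajectory with $u_0=z$ such that, for every neighborhood $U$ of $z$,

$$\liminf_{m\to\infty}\frac1m\#\{s<m\mid u_s\in U\}>0.$$

The map $A$ is *convergent in density* if, for every trajectory and every $\varepsilon>0$, the set $\{s\mid\operatorname{dist}(u_s,S)\ge\varepsilon\}$ has density zero. □

For single-valued maps, the frequently recurrent points are the weakly almost periodic points of Zhou [14].

**3.4. Theorem:** Consider algorithm (3.1), with any $t$, $h$ and $\eta$.

(a) Suppose that $\tilde A$ is consistent with $A$. Then every accumulation point of $\{z_n\}$ is frequently recurrent. In particular, (3.1) is convergent if any one of the following holds:

- (i) $A$ is convergent;
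- (ii) $S$ is closed and $A$ is convergent in density;
- (iii) there is a continuous $c:T\to R$ such that $c(y)\le c(z)$ for all $z\in T$ and $y\in A(z)$, with strict inequality when $z\notin S$.

(b) Instead of consistency, suppose that some $c:T\to R$ satisfies the condition (1.5) at every $z\notin S$. Consider a run for which

$$\limsup_{i\to\infty}\,[c(w_{i+1})-c(w_i)]\le0.\tag{3.5}$$

If $c$ is continuous, or if $\{c(w_i)\}$ is bounded, then every accumulation point of $\{z_n\}$ is in $S$.

*Proof:* Let $z$ be an accumulation point of $\{z_n\}$. Choose retained indices $i_1<i_2<\cdots$ with $w_{i_n}\to z$.

(a) Set $u_0=z$. By consistency, along a subsequence, $w_{i_n+1}$ converges to some $u_1\in A(u_0)$. Along a further subsequence, $w_{i_n+2}$ converges to some $u_2\in A(u_1)$, and so on. Passing to the diagonal subsequence, we obtain a trajectory such that

$$w_{i_n+s}\to u_s\quad(n\to\infty),\qquad s=0,1,2,\dots\tag{3.6}$$

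Let $U$ be a closed ball of positive radius about $z$, and take $V,\theta,i_0$ from Lemma (2.5). Fix $m$. For large $n$ we have $i_n\ge i_0$, $w_{i_n}\in V$ and $h(i_n)\ge m$. Hence $w_{i_n+s}\in U$ for at least $\theta m$ values $s<m$. Since $U$ is closed, (3.6) shows that for large $n$ these values include no $s$ with $u_s\notin U$. Thus

$$\#\{s<m\mid u_s\in U\}\ge\theta m\quad\text{for all }m,$$

and $z$ is frequently recurrent.

In particular, $z$ is an accumulation point of $\{u_s\}$, so $z\in S$ under (i). Under (ii), a point outside $S$ has a neighborhood at positive distance from $S$. Every trajectory visits this neighborhood with density zero, so again $z\in S$. Under (iii), $z\notin S$ would give $c(u_s)\le c(u_1)<c(z)$ for all $s\ge1$. This is impossible, because $c$ is continuous and $\{u_s\}$ accumulates at $z$.

(b) Suppose that $z\notin S$, and take $\varepsilon,\delta,j_0$ from (1.5). Under either assumption on $c$, there are a ball $U$ about $z$, of radius at most $\varepsilon$, and a number $M$ such that

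$$|c(w_s)-c(w_{s'})|\le M\quad\text{whenever } w_s,w_{s'}\in U.$$

Take $V,\theta,i_0$ from Lemma (2.5), and fix $m$ with $(\theta m-1)\delta>M+1$. Choose a retained $i\ge i_0$ with $w_i\in V$, so large that $h(i)\ge m$ and

$$t(s)\ge j_0,\qquad c(w_{s+1})-c(w_s)\le1/m\qquad\text{for all }s\ge i.$$

Let $s^*$ be the last index in $[i,i+m)$ with $w_{s^*}\in U$. By (2.6), at least $\theta m-1$ of the steps from $w_i$ to $w_{s^*}$ start in $U$. Each of these lowers $c$ by at least $\delta$, while the other steps together raise it by at most 1. Therefore

$$c(w_{s^*})-c(w_i)\le-(\theta m-1)\delta+1<-M,$$

which contradicts the choice of $M$. □

*Comment:* Part (b) applies in every situation covered by Theorem (1.4). A decreasing sequence $\{c(w_i)\}$ satisfies (3.5), and it is bounded if $c$ is bounded below. When $c$ can be evaluated, monotonicity can be built into $\tilde A$ by returning $z$ in place of any $y$ with $c(y)\ge c(z)$, and this preserves (1.5). The hypotheses of Theorem 3.3 of [1] reduce to the same case on using the tolerance $2^{-j}$ at precision $j$.

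In the compact case, condition (ii) is exact.

**3.7. Corollary:** Let $T$ be compact, let $S$ be closed, and let $A$ have a closed graph. Then (3.1) is convergent for all $t,h,\eta$ and all consistent $\tilde A$ if and only if $A$ is convergent in density.

*Proof:* Sufficiency is (3.4)(a). Conversely, suppose that for some trajectory and some $\varepsilon>0$ the set $\{s\mid\operatorname{dist}(u_s,S)\ge\varepsilon\}$ has positive upper density. Choose $\eta$ smaller than this density. The approximation $\tilde A(j,\cdot)=A$ is consistent and has $\{u_s\}$ as a run. By Lemma (2.4), infinitely many indices of the set are retained. By compactness, the outputs accumulate outside $S$. □

The proof of necessity applies to any rule with the property (2.4). Note also that the implementation may converge when $A$ does not. For example, let $A$ be the shift on the orbit closure of a binary sequence whose ones form an infinite set of density zero, and let $S$ consist of the zero sequence.

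We now illustrate Theorem (3.4) with two algorithms.

**3.8. Example (majorization with inexact surrogates):** Let $T$ be compact and let $Q:T\times T\to R$ be continuous. Set $f(z)=Q(z,z)$, and suppose that $f(y)\le Q(y,z)$ for all $y,z$. Define

$$A(z)=\operatorname*{argmin}_{y\in T}Q(y,z),\qquad S=\{z\mid z\in A(z)\}.$$

Let $Q_j\to Q$ uniformly, as when $Q$ is an integral computed by a uniformly convergent quadrature. Let $\tilde A(j,z)$ consist of the points that minimize $Q_j(\cdot,z)$ to within $e_j>0$, where $e_j\to0$.

Consistency follows from compactness and uniform convergence. For $y\in A(z)$ we have $f(y)\le Q(y,z)\le f(z)$, and the last inequality is strict if $z\notin S$. Hence (iii) holds and (3.1) is convergent. The errors need be neither known nor summable. □

**3.9. Example (the subgradient method):** Let $f:R^n\to R$ be Lipschitz, with Clarke subdifferential $\partial f$, and let $S=\{z\mid0\in\partial f(z)\}$. Suppose that $f$ is *path differentiable* [11]: along every Lipschitz curve $x$, at almost every time, $(f\circ x)'=\langle v,\dot x\rangle$ for all $v\in\partial f(x)$.

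Let $A(z)$ be the set of endpoints $x(1)$ of solutions of $\dot x\in-\partial f(x)$, $x(0)=z$. Let $\tilde A(j,z)$ be the set of points reached from $z$ by $j+1$ subgradient steps of step size $1/(j+1)$.

The corresponding Euler polygons have a common Lipschitz constant. If their starting points converge and $j\to\infty$, a subsequence therefore converges uniformly. Its limit solves the inclusion, because $\partial f$ is bounded and upper semicontinuous with compact convex values ([15], Theorem 1.4.1). Thus $\tilde A$ is consistent with $A$. Moreover,

$$f(x(1))-f(z)=-\int_0^1\|\dot x\|^2,$$

and the right side vanishes only if $x$ is constant, in which case $z\in S$. So (iii) holds, and all accumulation points of (3.1) are critical, although $f$ is never evaluated. Without selection, the subgradient method with vanishing steps can have noncritical accumulation points on path differentiable functions [16]. □

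## 4. RATE OF CONVERGENCE

We now measure what is lost when a cost function exists but cannot be evaluated. Suppose that there are $C,d>0$ such that

$$\text{a subset of $T$ with mutual distances at least $r$ has at most }Cr^{-d}\text{ points},\quad0<r\le1.\tag{4.1}$$

Suppose also that, for some $c:T\to[0,M]$, $p\ge1$ and $e_j\ge0$,

$$c(y)-c(z)\le-\operatorname{dist}(z,S)^p+e_j\qquad\text{for all } j,\ z\in T,\ y\in\tilde A(j,z).\tag{4.2}$$

None of these quantities is supplied to the algorithm.

**4.3. Theorem:** Under (4.1) and (4.2) there is a $K$, depending only on $C,d,M,p,\eta$, with the following property. If $i$ is retained in (3.1) and $r=\min\{1,\operatorname{dist}(w_i,S)\}>0$, then

$$\frac{r^{p+d}}{(1+\log(1/r))^4}\le K\Big(\frac1{h(i)}+\sup_{s\ge i}e_{t(s)}\Big).$$

*Proof:* Write $e$ for the supremum and set $m=h(i)$. Choose $k$ with $r/16<2^{-k}\le r/8$. The point $w_i$ lies in a ball $B_{kq}$ whose center has index at most $i$, and $q\le C(16/r)^d$ by (4.1). This ball has diameter at most $r/2$, so its distance from $S$ is at least $r/2$.

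Since $i$ is retained, at least $\theta_{kq}m$ of the points $w_i,\dots,w_{i+m-1}$ lie in the ball. Summing (4.2), we get

$$-M\le c(w_{i+m})-c(w_i)\le-\theta_{kq}m(r/2)^p+me.$$

Hence $\theta_{kq}(r/2)^p\le e+M/m$. Both $k$ and $\ell(q)$ are at most a constant times $1+\log(1/r)$, so the assertion follows from (2.1). □

If $c$ could be evaluated, we could pick from $m$ consecutive steps the one with the least decrease. Its starting point would be within $(e+M/m)^{1/p}$ of $S$. The change of exponent from $1/p$ to $1/(p+d)$ cannot be avoided, as we now show.

**4.4. Theorem:** Let $p\ge1$, let $d$ and $n$ be positive integers, and set $r=1/n$. There are a compact $T\subset[0,1]^d$, with the maximum norm, and a map $G:T\to T$ with the following property. For every $z\in T$ there are a closed set $S$, a continuous convergent $A:T\to T$, and a function $c:T\to[0,1]$ with Lipschitz constant 2, such that

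$$\|A(x)-G(x)\|\le r^{p+d},\qquad c(A(x))-c(x)\le-\operatorname{dist}(x,S)^p\qquad(x\in T),$$

and $\operatorname{dist}(z,S)\ge r/4$.

*Proof:* From each of the $P=n^d$ points of the grid $\{0,r,\dots,(n-1)r\}^d$ draw a segment of length $r/2$ in the first coordinate direction. Let $T$ be the union of these segments, which are at least $r/2$ apart. Write its points as $(s,\xi)$, with $s\in\{1,\dots,P\}$ and $0\le\xi\le r/2$. Set $G(s,\xi)=(s+1,\xi)$, where $P+1$ is read as 1.

The form of $G$ is unchanged if we renumber the segments cyclically or reverse all of them. We may therefore assume that $z=(P,\xi^*)$ with $\xi^*\ge r/4$. Put $\gamma=\frac12(r/2)^{p-1}\le\frac12$, and define $\lambda\in(0,1)$ by $(1-\lambda)^P=1-\gamma$. Set

$$A(s,\xi)=(s+1,(1-\lambda)\xi),\qquad c(s,\xi)=2(1-\lambda)^{P-s}\xi,\qquad S=T\setminus\{(P,\xi)\mid\xi>0\}.$$

Along every trajectory $\xi\to0$, so $A$ is convergent. Since $\lambda\le-\log(1-\gamma)/P\le2\gamma/P$, we have

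$$\|A(x)-G(x)\|\le\lambda r/2\le r^{p+d}.$$

The function $c$ has slope at most 2 on each segment and takes values in $[0,r]$, so it has Lipschitz constant 2 on $T$. It is unchanged by $A$ when $s<P$. At $(P,\xi)$ it decreases by $2\gamma\xi\ge\xi^p$. Finally, $\operatorname{dist}((P,\xi),S)=\xi$, which gives both remaining assertions. □

*Comment:* Here (4.1) holds with $C=2^d$. At any precision with $\tilde A(j,\cdot)=G$, (4.2) holds with $e_j=e=2r^{p+d}$. A deterministic method that has used only such precisions, however many times, must name the same point $z$ for all these problems. For one of them its error is at least $\frac14(e/2)^{1/(p+d)}$.

## 5. LIMITS ON IMPLEMENTATION

We shall show that three natural strengthenings of Theorem (3.4)(a) are false. Throughout, $T$ is compact and $\tilde A(j,z)=\{a_j(z)\}$. We call the sequence of maps $a_0,a_1,\dots$ an *oracle*, and a finite initial part of it a *prefix*.

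A *method* is a deterministic procedure that knows $T$, may request $a_j(z)$ for any $j$ and $z$, and has no other information about $A$ or $S$. It produces $z_0,z_1,\dots$, each after finitely many requests. A prefix *determines* $z_i$ if all requests made before $z_i$ is produced concern that prefix. Every output is determined by some prefix.

First, the discarded fraction cannot be made to vanish.

**5.1. Theorem:** Let $T$ be the circle $R/Z$, and fix $w_0$ and $t$. Consider any deterministic selection rule that decides on each index from finitely many terms of the run, and that discards a set of density zero from every run. Then there are a continuous $A:T\to T$, all of whose trajectories converge to 0, and an oracle converging uniformly to $A$, for which the retained points accumulate outside $S=\{0\}$.

*Proof:* Let

$$A(x)=x+\tfrac1{10}\sin^2\pi x,\qquad F_k(x)=A(x)+\tfrac1{10k}\pmod1.$$

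For $0<x<1$ we have $x<A(x)<1$, so all trajectories of $A$ converge to 0 in $R/Z$. The steps of $F_k$ have lengths between $1/(10k)$ and $1/5$. Hence any $10k+1$ consecutive iterates of $F_k$ include a point of the arc $J=[2/5,3/5]$.

We build the oracle in stages $k=1,2,\dots$. At stage $k$, continue the current prefix by $F_k,F_k,\dots$. The resulting run visits $J$ with positive lower density, so the rule retains some $i\ge k$ with $w_i\in J$. Both $w_i$ and this decision are fixed by a longer prefix, which we keep for the next stage.

The final oracle converges uniformly to $A$, and infinitely many retained points lie in $J$. □

Second, consistency cannot be replaced by convergence of the subprocedure at each point separately.

**5.2. Theorem:** Let $T=[0,1]^2$. No method is convergent for all problems in which $A:T\to T$ is continuous, $A\circ A$ is constant, $S$ consists of this constant, and $a_j\to A$ pointwise.

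*Proof:* Suppose that there is such a method. For $k\ge1$ set

$$G_k(x,y)=\big(2^{-k},\ \max\{0,1-|2^kx-1|\}\big).$$

Then $G_k\circ G_k\equiv(2^{-k},1)$, while $G_k\to(0,0)$ pointwise.

At stage $k$, continue the current prefix by $G_k,G_k,\dots$. The outputs must converge to $(2^{-k},1)$. Keep a longer prefix that determines some $z_i$, $i\ge k$, with second coordinate at least $1/2$.

The final oracle converges pointwise to $A\equiv(0,0)$, but the outputs accumulate outside $S=\{(0,0)\}$. □

Third, we ask whether convergence in density can be relaxed if arbitrary methods are allowed. Consider the following weaker property.

**5.3. Definition:** $A$ is *convergent in stretches* if, for every $\varepsilon>0$ and every $m$, each trajectory has $m$ consecutive terms within $\varepsilon$ of $S$. □

**5.4. Theorem:** There is a compact $T$ on which no method is convergent for all problems in which $S$ is closed, $A$ has a closed graph and is convergent in stretches, and the oracle is consistent with $A$.

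*Proof:* Call such pairs $(A,S)$ *admissible*, and suppose that there is such a method for the space $T$ defined in Step 2.

Say that a map, possibly set-valued, is *$\varepsilon$-close to $A$* if each point of its graph is within $\varepsilon$ of the graph of $A$, in the maximum metric of $T\times T$. By compactness, an oracle is consistent with a map $A$ with closed graph if $a_j$ is $\varepsilon_j$-close to $A$ and $\varepsilon_j\to0$.

*Step 1.* We use the locking argument of Blum and Blum [17]. Let $(A,S)$ be admissible, let $W$ be a closed set disjoint from $S$, let $\pi$ be a prefix, and let $\varepsilon>0$. We claim that there are an extension $\pi'$ of $\pi$ by maps $\varepsilon$-close to $A$, an $\varepsilon'\in(0,\varepsilon]$ and an $i'$, such that no extension of $\pi'$ by maps $\varepsilon'$-close to $A$ determines a $z_i\in W$ with $i\ge i'$.

If not, we could extend $\pi$ successively, for $n=1,2,\dots$, by maps $(\varepsilon/n)$-close to $A$, each time determining a $z_i\in W$ with $i\ge n$. Appending a selection of $A$ each time ensures that the prefixes grow. The resulting oracle would be consistent with $A$, and the outputs would accumulate in $W$, a contradiction.

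*Step 2.* We construct maps that make rare excursions of increasing length; compare [13], Lemma 11. Let $Y$ be the 2-adic integers, with valuation $v$ and absolute value $|x|=2^{-v(x)}$, where $v(0)=\infty$. Let $T=Y\times(N\cup\{\infty\})$, with the distance

$$\max\{|x-x'|,\ |2^{-n}-2^{-n'}|\}$$

between $(x,n)$ and $(x',n')$; the second term is an ordinary absolute value. The sets

$$T_0=Y\times\{0\},\qquad W_k=\{(x,n)\mid v(x)=k,\ 1\le n\le k\}\quad(k\ge1)$$

are both open and closed.

Given an open set $O\subset Y$, a closed set $D$ with $O\subset D\subset Y$, and $m\in\{1,2,\dots,\infty\}$, let $A[O,D,m]$ allow exactly the following moves, with $\infty-1=\infty$:

$$\begin{aligned}(x,n)&\to(x,\min\{n,m\}-1)&&\text{if }n\ge1,\\(x,0)&\to(x+1,0)&&\text{if }x+1\notin O,\\(x,0)&\to(x+1,v(x+1))&&\text{if }x+1\in D.\end{aligned}$$

This map has nonempty values and a closed graph.

Integers $m_k>k$ will be chosen in Step 3. Let $Y_k$ be the residue class of $2^k$ modulo $2^{m_k}$. It is open and closed, and $v=k$ on it. Put

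$$O_0=\emptyset,\qquad O_k=Y_1\cup\dots\cup Y_k,\qquad O_\infty=\bigcup_kY_k,\qquad P=\{0,2,4,8,\dots\}.$$

The sets $O_k\cup P$ are closed, including the one with $k=\infty$. Define

$$L_k=A[O_k,O_k\cup P,\infty]\quad(0\le k\le\infty),\qquad E_k=A[O_k,O_k,m_k]\quad(1\le k<\infty).$$

The following three pairs are admissible.

- $(L_{k-1},\,T\setminus W_k)$. The first coordinate of a trajectory never returns to a value it has left. The trajectory can be in $W_k$ only while this coordinate has its initial value or the value $2^k$. So it visits $W_k$ at most $2k$ times.
- $(E_k,\,T_0\cup W_1\cup\dots\cup W_k)$. Every trajectory reaches $T_0$ within $m_k$ steps and then stays in the indicated set.
- $(L_\infty,\,Y\times\{\infty\})$. A trajectory that reaches $Y\times\{\infty\}$ stays there. Any other trajectory returns to $T_0$ infinitely often, so its first coordinate enters every class $Y_k$. On entry, its second coordinate must take the values $k,k-1,\dots,0$. Since $k$ is arbitrary, (5.3) holds.

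We also need two estimates:

$$L_k\text{ and }E_k\text{ are }2^{1-m_k}\text{-close to }L_{k-1};\qquad L_{k-1}\text{ is }2^{-k}\text{-close to }L_\infty.\tag{5.5}$$

For the first, the moves not allowed by $L_{k-1}$ are of two kinds. A move $(x,0)\to(x+1,k)$ with $x+1\in Y_k$ is within $2^{-m_k}$ of the move $(2^k-1,0)\to(2^k,k)$. A move $(x,n)\to(x,m_k-1)$ with $n>m_k$ is within $2^{1-m_k}$ of the move $(x,n)\to(x,n-1)$.

For the second, the only moves of $L_{k-1}$ not allowed by $L_\infty$ are $(x,0)\to(x+1,0)$ with $x+1\in Y_l$, $l\ge k$. They are within $2^{-k}$ of the move $(-1,0)\to(0,0)$.

*Step 3.* We choose $m_k$, prefixes $\pi_k$, numbers $\varepsilon_k\in(0,2^{-k}]$ and integers $i_k$ so that

$$\text{no extension of $\pi_k$ by maps $\varepsilon_k$-close to $L_k$ determines a }z_i\in W_1\cup\dots\cup W_k\text{ with }i\ge i_k.\tag{5.6}$$

Start with $\pi_0$ empty, $\varepsilon_0=1$ and $i_0=0$.

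At stage $k\ge1$, apply Step 1 to the pair $(L_{k-1},T\setminus W_k)$, with $W_k$, $\pi_{k-1}$ and $\varepsilon_{k-1}$. Let $\pi',\varepsilon',i'$ be the result, and set $i_k=\max\{i_{k-1},i'\}$. Together with (5.6) for $k-1$, this shows that

$$\text{no extension of $\pi'$ by maps $\varepsilon'$-close to $L_{k-1}$ determines a }z_i\in W_1\cup\dots\cup W_k\text{ with }i\ge i_k.\tag{5.7}$$

Set $\varepsilon_k=\varepsilon'/2$, and choose $m_k>k$ with $2^{1-m_k}\le\varepsilon_k$.

Now continue $\pi'$ indefinitely with a fixed selection of $E_k$. This oracle is consistent with $E_k$. Since $T$ is compact, all but finitely many outputs lie in the open set $T_0\cup W_1\cup\dots\cup W_k$. By (5.5) and (5.7), all but finitely many therefore lie in $T_0$. Let $\pi_k$ be a prefix of this oracle, longer than $\pi'$, that determines some $z_i\in T_0$ with $i\ge k$. By (5.5), a map that is $\varepsilon_k$-close to $L_k$ is $\varepsilon'$-close to $L_{k-1}$. So (5.7) implies (5.6), and the stage is complete.

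The maps added at stage $k$ are $\varepsilon_{k-1}$-close to $L_{k-1}$, and hence $(\varepsilon_{k-1}+2^{-k})$-close to $L_\infty$. The prefixes $\pi_k$ therefore define an oracle consistent with $L_\infty$. On this oracle the outputs accumulate in $T_0$, which is disjoint from the solution set $Y\times\{\infty\}$. This is a contradiction. □

## 6. CONCLUSION

In the models of [1] the cost function serves both to prove that the conceptual algorithm converges and to steer its implementation. When the approximations are consistent, it is not needed for the second purpose. Any proof that the conceptual algorithm converges, or that it converges in density to a closed solution set, also establishes the convergence of the implementation (3.1). The price is a delay, a prescribed fraction of the iterates, and a dependence of the worst-case rate on dimension. For deterministic selection rules, Theorems (5.1) and (4.4) show that the last two cannot be avoided in general.
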